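# Depth-free recommender regret for regularised Monte Carlo tree search

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender regret measures the error of the value, Q-values or policy that a search returns. For a regularised tree with $K$ actions and depth $H$, Vucetic et al. (2026) bound it by $\tilde O(\sqrt{K^{3H}/T})$ after $T$ simulations of uniform sampling. We remove the factor exponential in the depth, for every strongly convex regulariser. After a burn-in nearly linear in the number of leaves, our recommender attains the minimax value regret, including its leading constant. For negative and Tsallis entropy, its Q-value and policy regrets are minimax up to absolute constants. The burn-in for values is optimal up to one logarithm in the worst case over regularisers. Uniform sampling, by contrast, loses a factor of order $K^{H/2}$ in value regret however large the budget is.

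## 1 Introduction

Regularised reinforcement learning (RL) often uses search as an estimator. A budget of simulations is spent below a state, and the resulting value, Q-values or policy is passed to a learner. Vucetic et al. (2026) call the error of this output the **recommender regret**. Their main result on Monte Carlo tree search (MCTS), Theorem 5 with Corollary 6, gives expected regret $\tilde O(\sqrt{K^{3H}/T})$ once $T$ exceeds roughly $K^{3H+2}$. Uniform sampling minimises that bound. Their lower bounds concern bandits, so the true cost of depth is left open.

We show that depth affects how long the search must run before it becomes efficient, but does not worsen the rate afterwards. Rollouts of an estimated policy have a variance that does not grow with the depth, but they underestimate the optimal value. We cancel this bias at every node with a rarely drawn correction, whose total overhead over all levels of the tree is arbitrarily small. Table 1 compares the rates. We contribute the following:

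- We prove **depth-free upper bounds** on all four notions of recommender regret, with a concentration inequality and without any boundedness assumption (Theorem 6).
- We prove **matching lower bounds**, which identify the exact constant for values (Theorem 1).
- We show that **uniform sampling is exponentially suboptimal** in the depth, for every regulariser (Theorem 2).
- We determine the **burn-in** for values up to one logarithm, and up to constants for undiscounted entropy regularisation (Theorem 3 and Proposition 8).

**Table 1.** Expected regret for $\sigma=\omega=\gamma=1$. The regrets in the last two columns are minimax. The $o(1)$ terms vanish as $T$ grows relative to the last row.

| | Vucetic et al. | This paper, entropy | This paper, Tsallis |
|---|---|---|---|
| Value | $\tilde O(\sqrt{K^{3H}/T})$ | $(1+o(1))\sqrt{2/(\pi T)}$ | $(1+o(1))\sqrt{2/(\pi T)}$ |
| Q-values | $\tilde O(\sqrt{K^{3H}/T})$ | $\Theta(\sqrt{K\ln K/T})$ | $\Theta(K/\sqrt T)$ |
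| Policy, norm | $\tilde O(\sqrt{K^{3H}/T})$ | $\Theta(\sqrt{K/T})$ | $\Theta(K/\sqrt T)$ |
| Policy, Bregman | $\tilde O(K^{3H}/T)$ | $\Theta(K/T)$ | $\Theta(K^2/T)$ |
| Sufficient budget | $\tilde O(K^{3H+2})$ | $\tilde O(K^H)$ | $\tilde O(K^{H+3})$ |

## 2 Background and related work

### 2.1 Bandits and search trees

We use the model of Vucetic et al. The tree has root $s_0$, depth $H\ge1$, $K\ge2$ actions per node and $N=K^H$ leaves. A bandit is the case $H=1$. The *height* of a node is the number of actions that remain, and action $a$ leads deterministically from $s$ to a child $sa$. At heights above one, the reward $r(s,a)$ is deterministic. The last action reaches a leaf $\ell$ and pays a $\sigma$-sub-Gaussian reward with unknown mean $\mu_\ell\in\mathbb R$.

A *simulation* follows one path from the root to a leaf and observes its rewards, with fresh noise. A *recommender* makes at most $T$ simulations and then returns an estimate. It may be adaptive and randomised. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

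### 2.2 Regularised backups

Let $\Omega$ be continuous on the simplex and $\beta$-strongly convex for a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. For an inverse temperature $\omega>0$, put

$$v_q(\pi)=\langle\pi,q\rangle-\Omega(\pi)/\omega,\qquad F(q)=\max_\pi v_q(\pi).$$

The maximiser is $\nabla F(q)$ (Geist et al., 2019). The backup $F$ is convex and monotone, and $F(q+t\mathbf 1)=F(q)+t$. Hence it is non-expansive in $\|\cdot\|_\infty$. For a discount $\gamma\in(0,1]$, the targets are

$$V^\star(s)=F(Q^\star(s,\cdot)),\qquad \pi^\star(s)=\nabla F(Q^\star(s,\cdot)),\qquad Q^\star(s,a)=r(s,a)+\gamma V^\star(sa),$$

with $Q^\star(s,a)=\mu_{sa}$ at height one. We omit $s$ at the root. With $g$ a standard Gaussian vector in $\mathbb R^K$, define

$$\sigma_h=\gamma^{h-1}\sigma,\qquad \kappa=\max_{\|x\|_\infty\le1}\|x\|_*,\qquad w=\mathbb E\|g\|_*,\qquad L=\kappa^2\omega/\beta .$$

Negative and relative entropy use the $\ell_1$ norm, with $\beta=\kappa=1$, $w\asymp\sqrt{\ln K}$ and $L=\omega$. Tsallis entropy $\frac12\|\pi\|_2^2$ uses the $\ell_2$ norm, with $\beta=1$, $\kappa=\sqrt K\asymp w$ and $L=\omega K$.

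### 2.3 Prior work on regularised estimation

Recommender regret extends the multi-armed sampling framework of Pedramfar and Ravanbakhsh (2026). Regularised tree search is due to Xiao et al. (2019) and Dam et al. (2021). Xiao et al. already identified sampling in proportion to the policy as asymptotically optimal for the value of a softmax bandit. Ji et al. (2026) give near-optimal cumulative regret for KL-regularised bandits. Liu (2026) determines the sample complexity of learning a KL-regularised policy from a generative model, and shows that non-uniform allocation improves its asymptotic constant.

The closest finite-sample result with a dimension-free leading term is by Baharav et al. (2022). They estimate a function $f$ of $n$ arm means, with $L_2$-Lipschitz gradient and unit noise, to accuracy $\varepsilon$ from $\tilde O(\|\nabla f\|_1^2/\varepsilon^2+n^2L_2/\varepsilon)$ samples. For an undiscounted entropy-regularised tree with $\omega=1$, the first term dominates only at budgets of order $K^{4H}$. We need $\tilde O(K^H)$.

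Our algorithm combines three known devices:

- Linearising a smooth backup and sampling one action from its gradient is the idea behind SmoothCruiser (Grill et al., 2019). Dam (2026) improved its complexity from $\tilde O(\varepsilon^{-4})$ to $\tilde O(\varepsilon^{-3})$.
- Removing bias by a randomised telescoping sum follows Rhee and Glynn (2015) and Blanchet and Glynn (2015). Meunier et al. (2025) apply it to soft backups, and Syed and Wang (2023) nest it to a fixed depth.
- Our robust mean estimator follows Devroye et al. (2016).

The planning papers among these allow stochastic transitions, which we do not. What is new here is a combination whose variance and cost stay within a factor $1+o(1)$ of those of a single rollout at every depth, together with the lower bounds.

## 3 Recommender regret in regularised RL

### 3.1 Notions of recommender regret

The four simple recommender regrets of Vucetic et al. are

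$$\mathcal{SRR}^V_T=|\hat V-V^\star|,\quad \mathcal{SRR}^Q_T=\|\hat Q-Q^\star\|_*,\quad \mathcal{SRR}^\pi_T=\|\hat\pi-\pi^\star\|,\quad \mathcal{SRR}^B_T=B_\Omega(\hat\pi,\pi^\star).$$

Here $B_\Omega$ is the Bregman divergence, considered whenever $\Omega$ is differentiable at $\pi^\star$. We write $\mathcal R^V_T,\mathcal R^Q_T,\mathcal R^\pi_T,\mathcal R^B_T$ for the minimax expected regrets. Each is the infimum over recommenders of the supremum over rewards.

### 3.2 Lower bounds on the recommender regret

The three theorems of this subsection are proved in Appendix A.

**Theorem 1 (Lower bounds for every recommender).** *For all $K$, $H$ and $T$:*

1. *Every regulariser has $\mathcal R^V_T\ge\sqrt{2/\pi}\,\sigma_H/\sqrt T$.*
2. *If the norm is invariant under permutations and sign changes of the coordinates, then $\mathcal R^Q_T\ge c(\kappa+w)\sigma_H\sqrt{K/T}$.*
3. *For negative or Tsallis entropy and $T\ge KL^2\sigma^2$, we have $\mathcal R^\pi_T\ge c\kappa\omega\sigma_H\sqrt{K/T}$ and $\mathcal R^B_T\ge c\kappa^2\omega^2\sigma_H^2K/T$.*

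Call a recommender *non-adaptive* if it chooses its leaves independently of the leaf rewards. Uniform sampling is an example.

**Theorem 2 (Lower bound for uniform sampling).** *For every regulariser, every $T$ and every non-adaptive recommender, the suprema over rewards of $\mathbb E|\hat V-V^\star|$ and of $\mathbb E\|\hat Q-Q^\star\|_\infty$ are at least $\frac14\sigma_H\sqrt{K^H/T}$.*

Adaptive recommenders also pay for the size of the tree when the budget is small.

**Theorem 3 (Lower bounds on the burn-in).** *Let $y=\omega\sigma\sqrt{N/T}$.*

1. *If $T<N$, then $\mathcal R_T^V=\infty$.*
2. *If $\gamma=1$ and $y\ge2H(\max\Omega-\min\Omega)$, then $\mathcal R^V_T\ge\frac18\sigma\sqrt{N/T}$.*
3. *For $\gamma=1$ and negative entropy, $\mathcal R^V_T\ge c\min\{e^{cy},\sqrt N\}\,\sigma/\sqrt T$.*
4. *For all $K,H,T,\gamma,\omega,\sigma$, there is a regulariser that is $1$-strongly convex in $\ell_1$, so that $L=\omega$, with $\mathcal R^V_T\ge c\sqrt K\min\{y,1\}\,\sigma_H/\sqrt T$.*

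These bounds single out the quantity

$$M=K^H(1+KL^2\sigma^2).$$

Indeed, let $\gamma=1$, and suppose that $\mathcal R^V_T\le A\sigma/\sqrt T$ for every regulariser that is $1$-strongly convex in $\ell_1$, where $N>(A/c)^2$. Then $Ky^2$ is bounded in terms of $A$, by part 4 if $K>(A/c)^2$ and by part 3 otherwise. Since $M/T=N/T+Ky^2$, part 1 shows that $T$ is at least a constant multiple of $M$, with the constant depending only on $A$.

### 3.3 Algorithms for the recommender regret

For Q-values and policies, we aim at the bounds

$$\begin{gathered}\mathbb E\,\mathcal{SRR}^Q_T\le C(\kappa+w)\sigma_H\sqrt{\frac KT},\qquad \mathbb E\,\mathcal{SRR}^\pi_T\le C\frac{\kappa\omega\sigma_H}{\beta}\sqrt{\frac KT},\\ \mathbb E\,\mathcal{SRR}^B_T\le C\frac{\kappa^2\omega^2\sigma_H^2}{\beta}\frac KT.\end{gathered}\tag{1}$$

In bandits, uniform sampling attains them. This removes the logarithms from Theorem 4 of Vucetic et al. For Tsallis entropy it also removes a factor $\sqrt K$ from the norm-based bounds and a factor $K$ from the Bregman bound.

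**Proposition 4 (Uniform sampling).** *Let $T\ge N$. Sample every leaf $\lfloor T/N\rfloor$ times and back up the empirical means. If $H=1$, then (1) holds. For every $H$, both $\mathbb E|\hat V-V^\star|$ and $\mathbb E\|\hat Q-Q^\star\|_\infty$ are at most $C\sigma_H\sqrt{N\ln N/T}$.*

To do better, we turn unbiased samples of Q-values into an unbiased sample of the value. Suppose that each action $a$ has a *source*, whose calls return independent copies of a variable with mean $q_a$ and variance at most $2\varsigma^2$. Suppose also that we know an interval $I_a\ni q_a$ of length $2\varsigma$. Let $\mathrm{Est}(n)$ call each source $n$ times and return the robust estimate of $q$ from Lemma 13.

Fix an integer $m\ge1$, a number $\rho\in(0,1]$ and a stored *pilot* estimate $\hat q_0$. Put $\pi_0=\nabla F(\hat q_0)$, $n_j=4^jm$ and $p_j=\rho\,8^{-j}/(3Km)$. One call to the **node sampler** runs as follows, with fresh samples in every step.

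1. Draw $A\sim\pi_0$ and call source $A$ once, obtaining $X$.
2. Draw a *level* $J$ with $\mathbb P(J=j)=p_j$ for $j\ge1$, and $J=0$ otherwise. If $J=0$, put $W=0$.
3. If $J=j\ge1$, compute $\pi_j=\nabla F(\mathrm{Est}(n_j))$. If $j\ge2$, also compute $\pi_{j-1}=\nabla F(\mathrm{Est}(n_{j-1}))$. Let $\bar q$ be the ordinary average of $n_j$ further calls to each source, and put
$$W=\Delta_j/p_j,\qquad \Delta_j=v_{\bar q}(\pi_j)-v_{\bar q}(\pi_{j-1}).$$
4. Return $Y=F(\hat q_0)+X-\hat q_{0,A}+W$.

**Proposition 5 (An unbiased backup with small overhead).** *There is an absolute constant $C_1$ with the following property. If $m\ge C_1(1+KL^2\varsigma^2)/\rho^2$ and $\|\hat q_0-q\|_\infty\le\varsigma/\sqrt m$, then*

$$Y=F(q)+(X-q_A)+R,\qquad \mathbb ER=0,\qquad \mathbb ER^2\le\rho\varsigma^2 .$$

*Given $A$, the term $R$ is independent of the call that produced $X$. Whatever the pilot, intervals and sources are, the number of source calls is determined by $J$ and has mean at most $1+\rho$.*

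The proof is in Appendix C. The sampler needs only second moments of its sources and delivers a second moment itself, so it can be iterated.

## 4 Monte Carlo planning with depth-free regret

We stack node samplers from the leaves upwards. The *preparation* has two parameters, $\epsilon\in(0,1]$ and an integer $\lambda\ge1$.

1. Sample each leaf $2\lambda$ times, which also reveals every deterministic reward. Back up the empirical means to obtain $\bar Q$ and $\bar V$. At height $h$, use the intervals $[\bar Q(s,a)-\sigma_h,\bar Q(s,a)+\sigma_h]$.
2. For $h=1,\dots,H$, give each node of height $h$ a node sampler with
$$\varsigma=\sigma_h,\qquad\rho_h=\epsilon/(2h^2),\qquad m_h=\lceil C_1(1+KL^2\sigma^2)/\rho_h^2\rceil .$$
At height one, a source is a simulation of a leaf. Higher up, it returns $r(s,a)+\gamma Y$, where $Y$ comes from the sampler of the child $sa$. Compute and store the pilot $\hat q_0=\mathrm{Est}(1024\lambda m_h)$.

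To recommend a value, average $n$ calls to the root sampler and clip the result to $[\bar V-\sigma_H,\bar V+\sigma_H]$. To recommend Q-values and a policy, compute $\hat Q=\mathrm{Est}(n)$ at the root and put $\hat\pi=\nabla F(\hat Q)$.

The number of simulations is random, but it is determined by the levels alone. The recommender therefore draws all levels in advance, and redraws them until that number is at most $T$.

**Theorem 6 (Depth-free recommender MCTS).** *There is an absolute constant $C_0$ such that the following holds for every strongly convex regulariser and every $T\ge2$ with $T\ge C_0M\ln T$. Both recommenders below always use at most $T$ simulations.*

1. *For suitable $(\epsilon,\lambda,n)$, the value recommender satisfies*
$$\mathbb E\,\mathcal{SRR}^V_T\le\left(\sqrt{\frac2\pi}+C\Big(\frac{M\ln T}{T}\Big)^{1/6}\right)\frac{\sigma_H}{\sqrt T}.$$
2. *For suitable $(\epsilon,\lambda,n)$, the Q-value and policy recommender satisfies (1). Moreover, for every $t>0$,*
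$$\mathbb P\big(\|\hat Q-Q^\star\|_\infty>t\big)\le4K\exp\Big(-\frac{Tt^2}{CK\sigma_H^2}\Big)+\exp\Big(-\frac{T}{CM}\Big).$$

Appendix D gives the parameters and the proof. With Theorem 1, we obtain

$$\mathcal R^V_T=(1+o(1))\sqrt{2/\pi}\;\gamma^{H-1}\sigma/\sqrt T\qquad\text{as }T/(M\ln T)\to\infty,$$

uniformly over all trees and regularisers. For entropy, the factor $K$ inside $M$ can be dropped. In the undiscounted case, the logarithm can be dropped for values as well. Both statements are proved in Appendix E.

**Corollary 7.** *For negative entropy, or relative entropy to a reference policy of full support, Theorem 6 holds for a modified recommender with $M$ replaced by $K^H(1+\omega^2\sigma^2)$.*

**Proposition 8.** *For the same regularisers, $\gamma=1$ and $T\ge CK^H(1+\omega^2\sigma^2)$, we have $\mathcal R^V_T\le C\sigma/\sqrt T$.*

By parts 1 and 3 of Theorem 3, a large undiscounted tree with negative entropy thus has minimax value regret $O(\sigma/\sqrt T)$ exactly when $T$ is at least of order $K^H(1+\omega^2\sigma^2)$.

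**Limitations of the analysis.** The recommender must know $T$ and $\sigma$, and it changes the estimator as well as the sampling policy. For general regularisers, a factor $\ln T$ separates the sufficient burn-in from the necessary one. The burn-in lower bounds concern values. The factor $K$ inside $M$ is shown to be necessary only for a constructed regulariser, and may be avoidable for Tsallis entropy.

## 5 Conclusion

In a regularised tree with deterministic transitions, the number of leaves sets the burn-in of the search. After the burn-in, the tree admits the regret rates of a single bandit. Uniform sampling cannot attain these rates. The exact burn-in for a given regulariser other than entropy remains open.

**AI use statement.** This paper, including its proofs, was written by an AI system. It reports no experiments.

## References

- T. Baharav, G. Cheng, M. Pilanci and D. Tse. Approximate function evaluation via multi-armed bandits. *AISTATS*, 2022.
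- A. Beskos, O. Papaspiliopoulos, G. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
- J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multilevel randomization. *Winter Simulation Conference*, 2015.
- T. Dam. Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484, 2026.
- T. Dam, C. D'Eramo, J. Peters and J. Pajarinen. Convex regularization in Monte-Carlo tree search. *ICML*, 2021.
- L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.
- P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 1945.
- M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 2010.
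- J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
- K. Ji, Q. Zhao, H. Zhao, Q. Di and Q. Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
- M. Meunier, C. Reisinger and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.
- A. Nemirovski. Topics in non-parametric statistics. *Saint-Flour lecture notes*, 2000.
- M. Pedramfar and S. Ravanbakhsh. Multi-armed sampling problem and the end of exploration. *AISTATS*, 2026.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
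- Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
- D. Vucetic, A. Larouche, M. Pedramfar, A. Durand and G. Gidel. Recommender regret for improving regularised RL estimation with bandits and MCTS. arXiv preprint, October 2026.
- C. Xiao, R. Huang, J. Mei, D. Schuurmans and M. Müller. Maximum entropy Monte-Carlo planning. *NeurIPS*, 2019.

## A Proofs of the lower bounds

All instances have $r=0$ and Gaussian leaves of variance $\sigma^2$. We may assume that all $T$ simulations are used. Let $n_\ell$ be the number of visits to leaf $\ell$.

We use two standard facts. First, the laws of the interaction under means $\mu$ and $\mu'$ have KL divergence $\sum_\ell\mathbb E_\mu[n_\ell](\mu_\ell-\mu'_\ell)^2/(2\sigma^2)$ (Lattimore and Szepesvári, 2020, Lemma 15.1). Second, if a scalar target differs by $d$ between two instances, then the expected absolute error on one of them is at least $\frac d2(1-\mathrm{TV})$. By Pinsker's inequality, this is at least $d/4$ when the KL divergence is at most $1/2$.

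### A.1 Proof of Theorem 1

**Values.** Give every leaf the same mean $\theta$. Then $V^\star$ is $\gamma^{H-1}\theta$ plus a constant, and the observations are $T$ independent $\mathcal N(\theta,\sigma^2)$ variables. The minimax absolute error for $\theta\in\mathbb R$ is that of the sample mean, namely $\sqrt{2/\pi}\,\sigma/\sqrt T$.

**Q-values.** Give all leaves below root action $a$ the mean $\theta_a$. Then $Q^\star$ is $\gamma^{H-1}\theta$ plus a fixed multiple of $\mathbf 1$. Draw the $\theta_a$ independently from $\mathcal N(0,\sigma^2K/T)$.

Given the history, the $\theta_a$ are independent Gaussians with variances $\sigma^2/(T/K+n_a)$, where $n_a$ counts the visits to action $a$. The set $S=\{a:n_a\le2T/K\}$ has at least $K/2$ elements, and on $S$ the variances are at least $\sigma^2K/(3T)$.

A symmetric random vector $Z$ satisfies $\mathbb E\|Z-x\|_*\ge\mathbb E\|Z\|_*$ for all $x$. Removing an independent centred summand can only decrease the expected norm. Hence the conditional regret is at least $\sigma_H\sqrt{K/(3T)}\,\mathbb E\|g_S\|_*$, where $g_S$ is $g$ with the coordinates outside $S$ set to zero.

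By the invariance of the norm, $w\le\mathbb E\|g_S\|_*+\mathbb E\|g_{S^c}\|_*\le2\mathbb E\|g_S\|_*$. Jensen's inequality applied to the vector $(|g_a|)_a$ gives $w\ge\sqrt{2/\pi}\,\|\mathbf 1\|_*=\sqrt{2/\pi}\,\kappa$. Part 2 follows.

**Policies.** Keep the same family of instances. Let $k=\lfloor K/2\rfloor$ and $\tau=\frac\sigma2\sqrt{k/T}$. For $z$ uniform on $\{\pm1\}^k$, put $\theta_{2i-1}=-\theta_{2i}=\tau z_i$, with $\theta_K=0$ if $K$ is odd.

Averaged over $i$, the KL divergence caused by flipping $z_i$ is at most $2T\tau^2/(k\sigma^2)=1/2$. By Pinsker's and Jensen's inequalities, any guess of $z$ therefore has at least $k/4$ wrong coordinates in expectation.

Let $t=\omega\gamma^{H-1}\tau\le\omega/(2L)$. For entropy, $z_i(\pi^\star_{2i-1}-\pi^\star_{2i})\ge2\tanh(t)/K\ge t/K$. For Tsallis entropy, $\pi^\star=\mathbf 1/K+\omega\gamma^{H-1}\theta$, and the same difference equals $2t$. In both cases it is at least $\kappa^2t/K$.

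Guessing $z_i$ by the sign of $\hat\pi_{2i-1}-\hat\pi_{2i}$ now shows that $\mathbb E\|\hat\pi-\pi^\star\|_1\ge\kappa^2t/12$. We conclude using $\|\cdot\|_1\le\kappa\|\cdot\|$ and $B_\Omega(\hat\pi,\pi^\star)\ge\frac12\|\hat\pi-\pi^\star\|^2$. ∎

### A.2 Proof of Theorem 2

Some leaf $\ell$ has $\mathbb En_\ell\le T/N$ on every instance. Give it mean $t\ge0$ and give all other leaves mean zero. Let $f(t)$ be either $V^\star$ or the root Q-value of the action leading to $\ell$.

The function $f(t)-\gamma^{H-1}t$ is convex. It is bounded on $[0,\infty)$ because $F(q)-\max_aq_a$ is bounded. Hence it converges, and $f(t+x)-f(t)\to\gamma^{H-1}x$ as $t\to\infty$. For $x=\sigma\sqrt{N/T}$, the instances $t$ and $t+x$ have KL divergence at most $1/2$. The two-point bound completes the proof. ∎

### A.3 Proof of Theorem 3

**Part 1.** On the instance with all means zero, some leaf is unvisited with probability at least $1/N$. Raising its mean to $t$ keeps $1-\mathrm{TV}\ge1/N$, while $V^\star\to\infty$ as $t\to\infty$.

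**Part 2.** On the same instance, pick a leaf with $\mathbb En_\ell\le T/N$ and raise its mean to $x=\sigma\sqrt{N/T}$. The KL divergence is at most $1/2$. The difference $V^\star-\max_\ell\mu_\ell$ always lies in a fixed interval of length $H(\max\Omega-\min\Omega)/\omega\le x/2$. So the two values differ by at least $x/2$, and the regret is at least $x/8$.

The remaining parts use two lemmas. The first replaces noisy samples by exact *reads* of leaf means.

**Lemma 9.** *Let $p\in(0,1]$. Suppose that each leaf mean is one of two known numbers at distance $x=p^{3/2}\sigma\sqrt{N/T}$. Then any recommender can be simulated exactly by a randomised procedure that reads at most $2pN$ leaf means in expectation.*

*Proof.* Let $n_0=\lfloor T/(pN)\rfloor$. The two possible laws of the first $n_0$ rewards of a leaf have total variation distance $t\le x\sqrt{n_0}/(2\sigma)\le p$. Write them as $(1-t)\nu+t\nu_0$ and $(1-t)\nu+t\nu_1$.

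For each leaf, with probability $1-t$, generate these rewards from $\nu$. Otherwise, read the mean and use the appropriate $\nu_i$. This takes at most $pN$ reads in expectation. Also read a leaf when the recommender visits it for the $(n_0+1)$-th time, and generate its later rewards directly. This happens for at most $T/(n_0+1)\le pN$ leaves. ∎

The second lemma is a version of the Littlewood–Offord argument of Erdős (1945).

**Lemma 10.** *Suppose that $V^\star=G(z)$ for a random $z\in\{0,1\}^B$, and that raising any one bit raises $G$ by at least $\delta$. Let a $\sigma$-field $\mathcal F$ determine $\hat V$ and a set $U\subseteq[B]$ with $\mathbb E|U|\ge B/2$. Suppose that, given $\mathcal F$ and the bits outside $U$, the bits in $U$ are independent and fair. Then $\mathbb E|\hat V-V^\star|\ge c\delta\sqrt B$.*

*Proof.* Condition on $\mathcal F$ and the bits outside $U$. Generate the remaining bits by ordering $U$ at random and setting the first $S\sim\mathrm{Bin}(|U|,1/2)$ of them to one. Given the order, $V^\star$ is a function of $S$ with increments at least $\delta$.

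For an independent copy $S'$, the triangle inequality bounds the conditional error below by $\frac\delta2\mathbb E|S-S'|\ge c\delta\sqrt{|U|}\ge c\delta|U|/\sqrt B$. Take expectations. ∎

**Part 3.** Take $p=1/32$ and $x$ as in Lemma 9. If $y\ge2\ln N$, part 2 applies. If $\omega x<1$, then $y\le C$ and Theorem 1 applies. Otherwise, $b=\lfloor e^{\omega x}\rfloor$ satisfies $2\le b\le N$.

Form $B=\lfloor N/b\rfloor\ge N/(2b)$ disjoint blocks of $b$ leaves. Independently in each block $i$, mark a uniformly random leaf and give it mean $xz_i$, where $z_i$ is a fair bit. All other means are zero. Then

$$V^\star=\frac1\omega\ln\Big(N+(e^{\omega x}-1)\sum_iz_i\Big).$$

Since $b/2\le e^{\omega x}-1\le b$, each bit raises $V^\star$ by at least $\delta=b/(4N\omega)$.

Apply Lemma 9, and tell the procedure at each read whether the leaf is marked. A read in a block with at most $b/2$ earlier reads finds the mark with conditional probability at most $2/b$. The number of blocks with more than $b/2$ reads is at most $2/b$ times the number of reads. So at most $(4/b)\,2pN\le B/2$ marks are found in expectation.

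The bits of the other blocks remain independent and fair. Lemma 10 gives regret at least

$$\frac{c\sqrt b}{\omega\sqrt N}=\frac{c\sqrt b}{y}\,\frac{\sigma}{\sqrt T}\ge c\,e^{cy}\frac\sigma{\sqrt T}.$$

**Part 4.** By Theorem 1, we may assume that $K$ exceeds any fixed constant. We may also assume $y\le1$. Otherwise, build the regulariser for inverse temperature $\omega/y$ and multiply it by $y$, which gives the same backup at inverse temperature $\omega$.

We hide one bit in each node of height one. Perturbing a functional at many well-separated points is an idea from functional estimation (Nemirovski, 2000). Here the perturbed functional must also be a regularised backup, and the bit must stay hidden from adaptive reads.

*Two codes.* Let $k=\lfloor K/2\rfloor$ and $d=\lfloor k/10\rfloor$. Draw a uniformly random $(d+1)\times k$ matrix over $\mathbb F_2$. Consider two events:

- Some nonempty sum of rows has weight below $k/4$. This has probability at most $2^{d+1}e^{-k/8}$.
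- In the first $d$ rows, some nonempty set of at most $k/100$ columns sums to zero. This has probability at most $2^{0.081k-d}$.

For large $k$, we can fix a matrix for which neither occurs. Let $\mathcal C_0$ be the span of its first $d$ rows, and let $\mathcal C_1$ be the translate of $\mathcal C_0$ by the last row. Distinct words of $\mathcal C_0\cup\mathcal C_1$ differ in at least $k/4$ places. Any set of at most $k/100$ coordinates of a uniform word of either code is uniformly distributed.

Write each word as a sign vector $e$ and map it to $u=(e,-e)$, appending a zero if $K$ is odd. This gives two sets $\mathcal U_0,\mathcal U_1\subset\mathbb R^K$.

*The regulariser.* Take $p=1/1200$, $x$ as in Lemma 9, $\tau=x/2$ and $t_0=\omega\tau\le1$. Define

$$\pi_u^t=\mathrm{softmax}(tu),\qquad Z(t)=2k\cosh t+K-2k,\qquad\theta(t)=\langle u,\pi^t_u\rangle=\frac{2k\sinh t}{Z(t)}.$$

The function $\theta(t)$ is increasing, and $\theta_0=\theta(t_0)$ lies in $[t_0/2,t_0]$. For distinct $u,u'\in\mathcal U_0\cup\mathcal U_1$ and $0\le t\le t_0$,

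$$\langle u',\pi_u^t\rangle=\frac{\langle u',u\rangle}{2k}\,\theta(t)\le\frac{\theta_0}2.\tag{2}$$

Set

$$\Omega(\pi)=\sum_a\pi_a\ln\pi_a+\psi(\pi),\qquad\psi(\pi)=\sum_{u\in\mathcal U_0}\big(\langle u,\pi\rangle-\theta_0/2\big)_+^2 .$$

Since $\psi$ is convex, $\Omega$ is $1$-strongly convex in $\ell_1$. Moreover,

$$\omega F(\tau u)=\ln Z(t_0)-\min_\pi\big\{\mathrm{KL}(\pi\,\|\,\pi_u^{t_0})+\psi(\pi)\big\}.$$

For $u\in\mathcal U_1$, the minimum is zero by (2).

For $u\in\mathcal U_0$, first keep only the term of $\psi$ indexed by $u$. By the first-order condition, the minimiser is then $\pi_u^t$, where $t\in[0,t_0]$ solves $t=t_0-2(\theta(t)-\theta_0/2)_+$. The other terms of $\psi$ vanish at this point by (2), so it also minimises the full expression. The minimum is therefore a number $\omega\Delta$ that does not depend on $u\in\mathcal U_0$. Pinsker's inequality and the choice $\pi=\pi_u^{t_0}$ give

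$$\frac{\theta_0^2}{12}=\min_{s\in\mathbb R}\Big\{\frac{(\theta_0-s)^2}2+\big(s-\theta_0/2\big)_+^2\Big\}\le\omega\Delta\le\frac{\theta_0^2}4 .$$

In particular, $\Delta\ge\omega\tau^2/48$.

*The instance.* There are $B=N/K$ nodes of height one. Independently for each such node $i$, draw a fair bit $z_i$ and a uniform $u\in\mathcal U_{z_i}$, and give its leaves the means $\tau u$. The value of the node is a constant plus $\Delta z_i$.

At every higher node, the Q-values lie in an interval of length $\Delta$. By Lemma 11 applied to entropy, their softmax policy is within $\omega\Delta\le\theta_0/2$ of the uniform policy in $\ell_1$. Each $u$ sums to zero, so $\psi$ vanishes at that policy, and the backup equals the entropy backup.

Consider the entropy recursion with arbitrary offsets in $[0,\Delta]$ at height one. The derivative of the root value in one offset is $\gamma^{H-1}P$, where $P$ is the probability of the path to that node. Let $W_h\in[0,\gamma^{h-1}\Delta]$ be the value at height $h$ on this path, minus its value when all offsets are zero. Then

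$$\ln(BP)=\omega\sum_{h=2}^H(\gamma W_{h-1}-W_h)\ge-\omega\Big(W_H+(1-\gamma)\sum_{h=2}^{H-1}W_h\Big)\ge-2\omega\Delta\ge-\frac12 .$$

So each bit raises $V^\star$ by at least $\delta=\gamma^{H-1}\Delta/(2B)$.

Apply Lemma 9, and let $U$ be the set of nodes in which at most $k/100$ leaves are read. Then $\mathbb E|U^c|\le200pN/k\le B/2$. Given the internal randomness of the procedure and its reads, the nodes remain independent. The bits in $U$ remain fair, because the entries read there are equally likely under both codes. Lemma 10 gives regret at least

$$\frac{c\gamma^{H-1}\Delta}{\sqrt B}\ge c\gamma^{H-1}\omega\sigma^2\frac NT\sqrt{\frac KN}=c\sqrt K\,y\,\frac{\sigma_H}{\sqrt T}.\qquad∎$$

## B Supporting theoretical results

Define the suboptimality $\Gamma_q(\pi)=F(q)-v_q(\pi)\ge0$, and put $D_q(x)=\langle\nabla F(q+x)-\nabla F(q),x\rangle$.

**Lemma 11 (Errors of a backup).** *Let $\pi=\nabla F(q+x)$ and $\pi'=\nabla F(q)$. Then*

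$$\Gamma_q(\pi)\le D_q(x),\quad B_\Omega(\pi,\pi')\le\omega D_q(x),\quad\|\pi-\pi'\|^2\le\frac\omega\beta D_q(x),\quad\|\pi-\pi'\|_1^2\le LD_q(x).$$

*Moreover, $\|\pi-\pi'\|_1\le L\|x\|_\infty$ and $D_q(x)\le L\|x\|_\infty^2$.*

*Proof.* Expanding the definitions gives $\Gamma_q(\pi)+\Gamma_{q+x}(\pi')=D_q(x)$. By strong convexity, each summand is at least $\frac\beta{2\omega}\|\pi-\pi'\|^2$. With $\|\cdot\|_1\le\kappa\|\cdot\|$, this proves the first, third and fourth bounds.

The optimality of $\pi'$ gives $\omega\Gamma_q(\pi)-B_\Omega(\pi,\pi')=\langle\nabla\Omega(\pi')-\omega q,\pi-\pi'\rangle\ge0$, which proves the second. The last two bounds follow from the fourth and $D_q(x)\le\|\pi-\pi'\|_1\|x\|_\infty$. ∎

Call a random vector $\xi$ *$u$-regular* if its coordinates are independent and $\mathbb P(|\xi_a|>t)\le2e^{-t^2/u^2}$ for all $a$ and $t\ge0$. It need not be centred.

**Lemma 12 (Independent errors cost no logarithm).** *If $\xi$ is $u$-regular, then $\mathbb E\|\xi\|_*\le C(\kappa+w)u$ and $\mathbb E[D_q(\xi)^2]\le CL^2u^4$.*

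*Proof.* We first show that every convex $\Phi\ge0$ satisfies

$$\mathbb E\Phi(\xi)\le\tfrac12\max_{\|x\|_\infty\le10u}\Phi(x)+\tfrac12\mathbb E\Phi(6ug).\tag{3}$$

Let $b=\mathbb E\xi$, so that $\|b\|_\infty\le2u$. Let $\zeta=\xi-\xi'$ for an independent copy $\xi'$. Jensen's inequality gives $\mathbb E\Phi(\xi)\le\mathbb E\Phi(b+\zeta)$. For $t\ge0$,

$$\mathbb P\big(|\zeta_a|>3u(1+t)\big)\le4e^{-9(1+t)^2/4}\le\sqrt{2/\pi}\,e^{-(1+t)^2/2}\le\mathbb P(|g_a|>t).$$

Thus $|\zeta_a|$ is stochastically dominated by $3u(1+|g_a|)$. For independent uniform signs $e_a$, the map $x\mapsto\mathbb E\Phi(b+(e_ax_a)_a)$ is convex and even in each coordinate. Hence it is non-decreasing in each $|x_a|$. It follows that $\mathbb E\Phi(b+\zeta)\le\mathbb E\Phi(b+3u\,\mathrm{sign}(g)+3ug)$, and convexity gives (3).

Taking $\Phi=\|\cdot\|_*$ proves the first claim.

For the second claim, let $\Lambda(x)=F(q+x)-F(q)-\langle\nabla F(q),x\rangle$. This function is convex, and $0\le\Lambda(x)\le D_q(x)\le\Lambda(2x)$.

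By Lemma 11, the Hessian of $F$ exists almost everywhere and satisfies $e^\top\nabla^2F\,e\le L$ for every sign vector $e$. Averaging over $e$ shows that its trace is at most $L$. Gaussian integration by parts then yields

$$\mathbb E\Lambda(tg)\le\mathbb ED_q(tg)=t^2\,\mathbb E\,\mathrm{tr}\,\nabla^2F(q+tg)\le Lt^2 .$$

The Gaussian Poincaré inequality and Lemma 11 give

$$\mathrm{Var}\,\Lambda(tg)\le t^2\,\mathbb E\|\nabla\Lambda(tg)\|_1^2\le t^2L\,\mathbb ED_q(tg)\le L^2t^4.$$

So $\mathbb E[\Lambda(tg)^2]\le2L^2t^4$. Finally, apply (3) to the convex function $\Phi(x)=\Lambda(2x)^2$, using $\Lambda(x)\le L\|x\|_\infty^2$ for the first term. ∎

The next lemma uses the interval intersection method of Devroye et al. (2016).

**Lemma 13 (Robust mean).** *Take $n$ independent copies of a variable with mean $q$ and variance at most $2\varsigma^2$, and a closed interval $I$ of length $2\varsigma$. There is an estimator $\hat q$ that always lies in $I$ and, if $q\in I$, satisfies*

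$$\mathbb P(|\hat q-q|>t)\le2\exp\big(-nt^2/(1024\varsigma^2)\big)\qquad\text{for all }t\ge0.$$

*In particular, the error of $\mathrm{Est}(n)$ is $(32\varsigma/\sqrt n)$-regular.*

*Proof.* Let $r_k=8\sqrt{2\varsigma^2k/n}$. For each $k\le n$, form $k$ disjoint blocks of $\lfloor n/k\rfloor\ge n/(2k)$ samples. Let $I_k$ be the closed interval of radius $r_k$ around a median of the block means.

By Chebyshev's inequality, each block mean misses $q$ by more than $r_k$ with probability at most $1/32$. Hence $\mathbb P(q\notin I_k)\le2^k32^{-k/2}\le e^{-k}$.

Choose the least $k\le n+1$ for which $I\cap\bigcap_{j=k}^nI_j$ is nonempty, and return the midpoint of that set. For any $k\le n$, if $q$ lies in $I_k,\dots,I_n$, then $\hat q\in I_k$. Therefore $\mathbb P(|\hat q-q|>2r_k)\le2e^{-k}$. For $k>n$ the same bound holds because $2r_k$ exceeds the length of $I$.

Put $s=nt^2/(512\varsigma^2)$. If $s\ge1$, take $k=\lfloor s\rfloor\ge s/2$. If $s<1$, the claimed bound exceeds one. ∎

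## C Proofs of Propositions 4 and 5

**Proposition 4.** For $H=1$, the error of the empirical means is $u$-regular with $u^2=2\sigma^2/\lfloor T/K\rfloor$. Lemmas 11 and 12 give (1). For any $H$, non-expansiveness bounds both errors by $\gamma^{H-1}$ times the largest error of a leaf mean. That largest error has expectation at most $\sigma\sqrt{2\ln(2N)/\lfloor T/N\rfloor}$. ∎

**Proposition 5.** Level $j\ge1$ makes a fixed number of extra calls, at most $3Kn_j$. Their expected number is at most $\sum_{j\ge1}3Kn_jp_j=\rho$.

For every $j\ge0$,

$$\mathbb E[\Gamma_q(\pi_j)^2]\le CL^2\varsigma^4/n_j^2,\qquad\mathbb E\|\pi_j-\nabla F(q)\|_1^2\le CL^2\varsigma^2/n_j .$$

For $j=0$, this follows from Lemma 11 and the assumption on the pilot. For $j\ge1$, it follows from Lemmas 11–13. Now write

$$\Delta_j=\Gamma_q(\pi_{j-1})-\Gamma_q(\pi_j)+\langle\pi_j-\pi_{j-1},\bar q-q\rangle .$$

Given the two policies, the last term is centred and has variance at most $2\varsigma^2\|\pi_j-\pi_{j-1}\|_1^2/n_j$. Hence $\mathbb E\Delta_j^2\le CL^2\varsigma^4/n_j^2$, and

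$$\mathbb EW^2=\sum_{j\ge1}\frac{\mathbb E\Delta_j^2}{p_j}\le\frac{CKL^2\varsigma^4}{m\rho}\sum_{j\ge1}2^{-j}.$$

The policy $\pi_j$ has the same law at levels $j$ and $j+1$, and $\mathbb E\Gamma_q(\pi_j)\to0$. So the means telescope, and $\mathbb EW=\sum_j\mathbb E\Delta_j=\Gamma_q(\pi_0)$.

By the definition of $Y$,

$$R=F(\hat q_0)-F(q)+(q_A-\hat q_{0,A})+W .$$

This does not involve the call that produced $X$. Since $F(\hat q_0)+\langle\pi_0,q-\hat q_0\rangle=v_q(\pi_0)$, we have $\mathbb ER=0$. As $A$ and $W$ are independent,

$$\mathbb ER^2\le\frac{\varsigma^2}m+\frac{CKL^2\varsigma^4}{m\rho}\le\rho\varsigma^2$$

when $C_1$ is large enough. ∎

## D Proof of Theorem 6

We first analyse the procedure without redrawing the levels. The hypothesis on $T$ implies $N\le T$.

**Cost.** A sampler call at height $h$ makes a number of source calls that depends only on $h$ and its level. The law of that level depends only on $h$. So the levels can be indexed by position in the recursion and drawn in advance. They determine the total number of simulations, whichever nodes are visited and whichever rewards are seen.

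By Proposition 5, one call to any sampler or source costs at most $\prod_h(1+\rho_h)\le e^\epsilon\le1+2\epsilon$ simulations in expectation. There are $K^{H-h+1}\le2^{1-h}N$ sources at height $h$, and $m_h\le Ch^4(1+KL^2\sigma^2)/\epsilon^2$. The expected cost of the preparation is therefore at most

$$2\lambda N+3\sum_{h\ge1}2^{1-h}N\cdot1024\lambda m_h\le C\lambda M/\epsilon^2 .\tag{4}$$

Let $\mathcal A$ be the event that the total cost is at most $T$. Redrawing the levels amounts to conditioning on $\mathcal A$. This multiplies the expectation of any non-negative loss by at most $1/\mathbb P(\mathcal A)$.

**Induction on the height.** Let $G_0$ be the event that every empirical leaf mean in step 1 of the preparation is within $\sigma$ of the truth. Then $\mathbb P(G_0^c)\le2Ne^{-\lambda}$. On $G_0$, every interval contains its target by non-expansiveness. Let $G_h$ be the event that $G_{h-1}$ holds and that every pilot at height $h$ has $\ell_\infty$ error at most $\sigma_h/\sqrt{m_h}$.

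We claim that on $G_h$, conditionally on the preparation so far, a call to a node $s$ of height $h$ returns

$$V^\star(s)+\gamma^{h-1}\zeta+S,\qquad \mathbb E\zeta=\mathbb ES=\mathbb E[\zeta S]=0,\qquad\mathbb ES^2\le\sigma_h^2\sum_{i\le h}\rho_i\le\epsilon\sigma_h^2,\tag{5}$$

where $\zeta$ is $\sigma$-sub-Gaussian. Distinct calls are conditionally independent, since they use fresh randomness.

Assume $G_{h-1}$ and, if $h\ge2$, the claim at height $h-1$. Source $a$ of node $s$ then returns $Q^\star(s,a)+\gamma^{h-1}\zeta_a+\gamma S_a$, where $S_a=0$ if $h=1$. It is unbiased and has variance at most $2\sigma_h^2$. By Lemma 13, each coordinate of each pilot fails with conditional probability at most $2e^{-\lambda}$.

On $G_h$, Proposition 5 applies because $\sigma_h\le\sigma$. It gives the form (5) with $\zeta=\zeta_A$ and $S=\gamma S_A+R$. Given $A$, the variables $\zeta_A$ and $S_A$ are centred, uncorrelated and jointly independent of $R$. So all cross terms vanish. A mixture of centred $\sigma$-sub-Gaussian laws is again $\sigma$-sub-Gaussian, and the claim follows.

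The tree has at most $2N$ edges, so $G=G_H$ satisfies $\mathbb P(G^c)\le6Ne^{-\lambda}$.

**The failure event.** The recommendations lie in the intervals built in step 1. So $|\hat V-V^\star|$ and $\|\hat Q-Q^\star\|_\infty$ are always at most

$$Z=\sigma_H+\gamma^{H-1}\max_\ell|\bar\mu_\ell-\mu_\ell|,$$

where $\bar\mu_\ell$ are the empirical means of that step. We have $\mathbb EZ^4\le CN\sigma_H^4$. Both choices below satisfy $\lambda\ge6\ln T$, so the Cauchy–Schwarz inequality gives

$$\mathbb E[Z^2\mathbf 1_{G^c}]\le C\sigma_H^2Ne^{-\lambda/2}\le C\sigma_H^2/T^2.\tag{6}$$

**Values.** Let $\alpha=(M\ln T/T)^{1/6}$, so that $T^{-1/6}\le\alpha\le C_0^{-1/6}$. Choose

$$\epsilon=\alpha^2,\qquad\lambda=\lceil6\ln T\rceil,\qquad n=\lfloor(1-\alpha)T\rfloor .$$

The total cost minus $n$ is non-negative. By (4), its mean is at most $C\alpha^2T+2\epsilon n\le C\alpha^2T$. Markov's inequality gives $\mathbb P(\mathcal A^c)\le C\alpha\le1/2$ for large $C_0$.

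Condition on a preparation in $G$, and let $\bar\zeta$ be the average of the $n$ independent copies of $\zeta$ in (5). We show that

$$\sqrt n\,\mathbb E|\bar\zeta|\le\sigma\big(\sqrt{2/\pi}+C/\sqrt n\big).$$

Let $s^2=\mathrm{Var}\,\zeta\le\sigma^2$. If $s\le\sqrt{2/\pi}\,\sigma$, the bound is immediate. Otherwise we use the mean central limit theorem (Goldstein, 2010). It states that the Wasserstein-1 distance between $\sqrt n\,\bar\zeta/s$ and $\mathcal N(0,1)$ is at most $\mathbb E|\zeta|^3/(s^3\sqrt n)$. This is at most $C/\sqrt n$, which proves the bound.

On $G$, clipping can only reduce the error. The average of the terms $S$ has mean absolute value at most $\alpha\sigma_H/\sqrt n$. With (6), the regret of the final recommender is at most

$$\frac1{1-C\alpha}\left[\frac{\sigma_H}{\sqrt n}\Big(\sqrt{\frac2\pi}+\frac C{\sqrt n}+\alpha\Big)+\frac{C\sigma_H}T\right]\le\Big(\sqrt{\frac2\pi}+C\alpha\Big)\frac{\sigma_H}{\sqrt T}.$$

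**Q-values and policies.** Choose

$$\epsilon=1,\qquad\lambda=\lfloor c_1T/M\rfloor,\qquad n=\lfloor T/(12K)\rfloor,$$

where $c_1$ is an absolute constant small enough that (4) is at most $T/4$. For large $C_0$, we have $\lambda\ge6\ln T$. The final call to $\mathrm{Est}(n)$ costs at most $3Kn\le T/4$ in expectation. Hence $\mathbb P(\mathcal A)\ge1/2$.

Given a preparation in $G$, Lemma 13 shows that $\hat Q-Q^\star$ is $u$-regular with $u\le C\sigma_H\sqrt{K/T}$. Lemmas 11 and 12 then bound the contribution of $G$ to each regret as in (1). On $G^c$, we use $\|\hat Q-Q^\star\|_*\le\kappa Z$ and $D_{Q^\star}(\hat Q-Q^\star)\le LZ^2$, together with (6) and Lemma 11. This proves (1).

Finally, a union bound over the actions gives

$$\mathbb P\big(\|\hat Q-Q^\star\|_\infty>t\mid\mathcal A\big)\le4Ke^{-t^2/u^2}+12Ne^{-\lambda},$$

and $12Ne^{-\lambda}\le e^{-\lambda/2}\le e^{-T/(CM)}$. ∎

## E Deferred proofs

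### E.1 Proof of Corollary 7

Both backups have the form $F(q)=\frac1\omega\ln\sum_a\nu_ae^{\omega q_a}$ with known weights $\nu_a>0$. Let $d=\lceil\log_2K\rceil$. Replace every node by a full binary tree of depth $d$, whose nodes use the backup $\frac1\omega\ln(e^{\omega x}+e^{\omega x'})$.

Assign the $2^d<2K$ input slots to the actions, so that action $a$ receives $k_a\ge1$ slots. A slot of action $a$ calls the source of that action and adds $\frac1\omega\ln(\nu_a/k_a)$. The top of this binary tree has value $F(q)$. Slots that share a source still receive conditionally independent samples.

Run the preparation on the binary nodes. They have two actions and $L=\omega$. Index $\rho_i$ and $m_i$ by the new height $i$, and use the scale $\varsigma=\sigma_h$ for all binary nodes that replace a node of height $h$.

Since $K\ge2^{d/2}$, the number of binary nodes at new height $i=(h-1)d+j$, with $1\le j\le d$, is

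$$K^{H-h}2^{d-j}\le2N2^{-i/2}.$$

The cost (4) therefore becomes $C\lambda N(1+\omega^2\sigma^2)/\epsilon^2$, and $\mathbb P(G^c)\le CNe^{-\lambda}$. The induction (5) is unchanged, with no discount inside a binary tree. The final step for Q-values uses the $K$ original sources of the root. The rest of Appendix D then applies, with different absolute constants. ∎

### E.2 Proof of Proposition 8

We use the Poisson product estimator of an exponential (see Beskos et al., 2006). Rescale the rewards so that $\omega=1$. Absorb the deterministic rewards and the logarithms of the reference probabilities along each path into $\mu_\ell$. Then $V^\star=\ln\sum_\ell e^{\mu_\ell}$. Put $p=\mathrm{softmax}(\mu)$ and $m=\lfloor T/(5N)\rfloor$. We may assume $m\ge20(1+\sigma^2)$.

Sample each leaf $m$ times, obtaining $\hat\mu=\mu+\xi$. Define

$$V_0=\ln\sum_\ell e^{\hat\mu_\ell},\qquad d=V_0-V^\star=\ln\sum_\ell p_\ell e^{\xi_\ell},\qquad\hat p=\mathrm{softmax}(\hat\mu),\qquad\nu_\ell=m(1+N\hat p_\ell).$$

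Make a $\mathrm{Poisson}(2mN)$ number of further simulations, choosing leaves independently with probabilities proportional to $\nu_\ell$. Leaf $\ell$ then receives an independent $\mathrm{Poisson}(\nu_\ell)$ number of rewards $X_{\ell,i}$. Conditioning their total number to be at most $4mN$ enforces the budget and at most doubles the regret, so we analyse the unconditioned procedure.

With $A=\sqrt T/\sigma$, return

$$\hat V=V_0+\ln\max\{R,e^{-A}\},\qquad R=\sum_\ell\hat p_\ell\prod_i\Big(1+\frac{X_{\ell,i}-\hat\mu_\ell}{\nu_\ell}\Big).$$

Let $b_\ell=\sigma^2+\xi_\ell^2$. Given $\hat\mu$, the product for leaf $\ell$ has mean $e^{-\xi_\ell}$ and second moment at most $e^{-2\xi_\ell+b_\ell/\nu_\ell}$. Since $\hat p_\ell=p_\ell e^{\xi_\ell-d}$, the variable $U=e^dR$ has conditional mean one. Its conditional variance is at most

$$\sum_\ell p_\ell^2\big(e^{b_\ell/\nu_\ell}-1\big)\le\sum_\ell\frac{p_\ell^2\,b_\ell\,e^{b_\ell/m}}{mN\hat p_\ell}=\frac1{mN}\sum_{\ell,k}p_\ell p_k\,e^{\xi_k}e^{-\xi_\ell}\,b_\ell\,e^{b_\ell/m}.$$

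Each $\xi_\ell$ is centred and sub-Gaussian with variance proxy $\sigma^2/m\le1/20$. So $e^{\pm\xi_\ell}$ and $e^{b_\ell/m}$ have $L^4$ norms at most $C$, and $b_\ell$ has $L^4$ norm at most $C\sigma^2$. Hölder's inequality gives $\mathbb E(U-1)^2\le C/A^2$, and hence $\mathbb P(U<1/2)\le C/A^2$.

By Jensen's inequality, $e^{-d}\le\sum_\ell p_\ell e^{-\xi_\ell}$. Therefore $\mathbb Ed^2\le\mathbb Ee^d+\mathbb Ee^{-d}\le C$.

The error is $|\ln\max\{U,e^{d-A}\}|$. If $U\ge1/2$, it is at most $2|U-1|+(d-A)_+\le2|U-1|+d^2/A$. If $U<1/2$, it is at most $A+|d|$. Taking expectations, with the Cauchy–Schwarz inequality for the last term, gives regret at most $C/A=C\sigma/\sqrt T$. ∎
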